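# An order barrier for the computation of linear response by splitting of Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting schemes for Langevin dynamics on a torus, with smooth potentials, unit masses and fixed friction. A scheme is any finite composition of drifts, kicks and independent forward Ornstein–Uhlenbeck steps. Drifts and kicks may run backwards, and all coefficients may depend smoothly on the timestep. Such schemes can compute equilibrium averages to any order. We prove that this fails for the linear response to a constant force, when accuracy is required for all dimensions, potentials and observables. In this sense, the order of the linear response equals the weak order of the scheme, up to a rescaling of time. We show that order 8 is attained, by a nonconstructive argument, and that no scheme has order greater than 18. The exact maximum is not determined.

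*Keywords:* Langevin dynamics; Splitting methods; Linear response; Transport coefficients; Order barrier; Weak order.

## 1. Introduction

Transport coefficients are often computed by applying a small force to a system and measuring the change in its steady state. A standard model is Langevin dynamics on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$,

$$dq_t=p_t\,dt,\qquad dp_t=\big(-\nabla V(q_t)+\eta F\big)dt-\gamma p_t\,dt+\sqrt{2\gamma/\beta}\,dW_t. \tag{1}$$

Here $V$ is smooth, $F\in\mathbb R^d$ is constant, and $\gamma,\beta>0$ are fixed. The invariant measure $\mu_\eta$ is the canonical measure $\mu$ when $\eta=0$, and is in general unknown otherwise. The linear response of an observable $\psi$ is

$$\mathscr D(\psi)=\frac{d}{d\eta}\Big|_{\eta=0}\int\psi\,d\mu_\eta .$$

A numerical scheme with timestep $h$ has its own invariant measure and its own linear response $\mathscr D_h(\psi)$.

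Leimkuhler, Matthews & Stoltz (2016) analysed schemes that split (1) into a drift, a kick and an Ornstein–Uhlenbeck step. For splittings of order $\alpha=1,2$, they showed that both the equilibrium bias and $\mathscr D_h-\mathscr D$ are $O(h^\alpha)$. They suggested that most of their analysis extends to decompositions of higher order. See Blassel et al. (2026) for a recent review.

At equilibrium there is no limit to the order. An accurate Hamiltonian integrator followed by one Ornstein–Uhlenbeck step has weak order one, yet its bias has the order of the Hamiltonian integrator (Bou-Rabee & Owhadi, 2010; Abdulle, Vilmart & Zygalakis, 2015). We ask how far the estimate on the linear response can be raised.

Known order barriers do not answer this question. Splittings of two general operators, one of which runs only forwards, have order at most two (Sheng, 1989; Suzuki, 1991; Goldman & Kaper, 1996; Blanes & Casas, 2005). Alamo & Sanz-Serna (2018) give a version for general stochastic equations. One suitable commutator flow raises the barrier to four (Chin, 2005; Auzinger, Hofstätter & Koch, 2019). Beauchard, Busnot Laurent & Marbach (2024) identify a whole sequence of such obstructions, and show that enough commutator flows give any order.

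These results concern finite-time errors, which need not be visible in a steady state. Moreover, Langevin dynamics is not a general equation. Its three elementary generators satisfy many relations, and two of them can be run backwards, which makes all commutators of those two available. Forbert & Chin (2000), following Drozdov & Brey (1998), used one such relation to reach weak order four with timestep-dependent coefficients. This is the highest order we have found in the literature for these schemes.

### Summary of the results and organization of the paper

We allow any number of stages, drifts and kicks of either sign, and coefficients depending smoothly on $h$. The order of the linear response is required to hold for all dimensions, potentials, forces and observables.

- The linear response has order $\alpha$ if and only if the scheme has weak order $\alpha$ up to a rescaling of time (Theorem 2.3). Thus the gain of order available at equilibrium disappears at first order in $\eta$.
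- With coefficients independent of $h$, the order is at most two (Corollary 3.1).
- With coefficients depending on $h$, there is a scheme of order eight (Theorem 3.2).
- No scheme has order greater than 18 (Theorem 3.3).

The upper bounds concern the uncorrected response of general observables. They do not exclude a higher order for one particular observable, or for estimators using extrapolation or modified observables.

Section 2 relates linear response to weak order, and Section 3 states the bounds on the order. All proofs are in Section 4.

## 2. Error estimates for the linear response

### Setting and notation

Let $H=V+|p|^2/2$, so that $\mu\propto e^{-\beta H}$. A star denotes the formal adjoint in $L^2(\mu)$. Set $\mathcal K_m=1+|p|^{2m}$ and $\|\psi\|_m=\sup|\psi|/\mathcal K_m$. Let $\mathcal S$ be the space of smooth functions on $\mathbb T^d\times\mathbb R^d$ which, with all their derivatives, grow at most polynomially.

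The generator of (1) is $\mathcal L_\eta=A+B_\eta+\gamma C$, where

$$A=p\cdot\nabla_q,\qquad B_\eta=(-\nabla V+\eta F)\cdot\nabla_p,\qquad C=-p\cdot\nabla_p+\beta^{-1}\Delta_p .$$

We omit the index $\eta$ when it is zero.

We use two known facts (Leimkuhler et al., 2016, Sections 2.1 and 3.1; Kopec, 2015). First, $\mathcal L$ and $\mathcal L^*$ have bounded inverses on the centred functions of $L^2(\mu)$, and these inverses preserve membership of $\mathcal S$. Second,

$$\mathscr D(\psi)=\int\psi f\,d\mu,\qquad \mathcal L^*f=-\beta F\cdot p,\qquad \int f\,d\mu=0. \tag{2}$$

### 2.1 Splitting schemes

A *splitting scheme* is a Markov chain with evolution operator

$$P_{\eta,h}=\prod_{j=1}^s e^{ha_j(h)A}\,e^{hb_j(h)B_\eta}\,e^{hc_j(h)\gamma C}, \tag{3}$$

where the leftmost factor acts first on the state. The real functions $a_j,b_j,c_j$ are smooth near $h=0$ and satisfy

$$c_j(h)\ge0\quad\text{for }h\ge0,\qquad \sum_j a_j(0)=\sum_j b_j(0)=\sum_j c_j(0)=1 .$$

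They may depend on $\gamma$ and $\beta$, but not on $d,V,F,\eta$.

Operator identities containing $O(h^k)$ are identities between formal power series in $h$. By the Baker–Campbell–Hausdorff (BCH) formula, the coefficients of $\log P_{\eta,h}$ are Lie polynomials in $A,B_\eta,C$. At a given point they involve only finitely many derivatives of $V$. An identity valid for all periodic potentials therefore holds for all smooth potentials on $\mathbb R^d$, including $V-\eta F\cdot q$. We refer to this as *locality*.

### 2.2 Expansion of the error

To treat averages and responses together, we compute modulo $\eta^2$ and put $\omega=\mu+\eta\mathscr D$. For each $\psi\in\mathcal S+\eta\mathcal S$, two applications of $\mathcal L^{-1}$ give $\varphi\in\mathcal S+\eta\mathcal S$ such that

$$\psi=\omega(\psi)+\mathcal L_\eta\varphi . \tag{4}$$

**Proposition 2.1.** *Fix a splitting scheme and $d,V,F$. For small $h>0$ and $|\eta|\le1$, the scheme has a unique invariant probability measure $\mu_{\eta,h}$. For $\psi\in\mathcal S$, the derivative $\mathscr D_h(\psi)=\partial_\eta\mu_{\eta,h}(\psi)|_{\eta=0}$ exists. Both $\mu_{0,h}(\psi)$ and $\mathscr D_h(\psi)$ have asymptotic expansions in powers of $h$.*

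*Suppose in addition that, for some $k\ge1$ and some polynomial $\sigma$ with $\sigma(0)=1$,*

$$\log P_{\eta,h}=h\sigma(h)\mathcal L_\eta+h^{k+1}Z_\eta+O(h^{k+2}). \tag{5}$$

*Then $\omega_h=\mu_{0,h}+\eta\mathscr D_h$ satisfies, with $\varphi$ as in (4),*

$$\omega_h(\psi)=\omega(\psi)-h^k\omega(Z_\eta\varphi)+O(h^{k+1}). \tag{6}$$

This is an expansion of the type of Talay & Tubaro (1990), obtained as in Debussche & Faou (2012) and Leimkuhler et al. (2016). Ergodicity uniform in $h$ is studied in detail by Durmus et al. (2021). We include a proof covering all schemes (3).

### 2.3 Linear response and weak order

**Definition 2.2.** A scheme has *response order* $\alpha$ if $\mathscr D_h(\psi)-\mathscr D(\psi)=O(h^\alpha)$ for all $d,V,F$ and $\psi\in\mathcal S$. The implied constant may depend on these data.

It has *weak order $\alpha$ up to a time rescaling* if there is a polynomial $\sigma$ with $\sigma(0)=1$ such that, for all $d$ and $V$,

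$$\log P_h=h\sigma(h)\mathcal L+O(h^{\alpha+1}). \tag{7}$$

**Theorem 2.3.** *For every integer $\alpha\ge1$, a splitting scheme has response order $\alpha$ if and only if it has weak order $\alpha$ up to a time rescaling.*

The new implication is from response order to weak order. It rests on the following lemma.

**Lemma 2.4.** *Let $Z_\eta$ be a fixed Lie polynomial in $A,B_\eta,C$. Suppose that $\omega(Z_\eta\varphi)=0$ modulo $\eta^2$ for all $d,V,F$ and $\varphi\in\mathcal S$. Then there is a constant $c$ such that $Z=c\mathcal L$ for all $d$ and $V$.*

By contrast, every Lie polynomial in $A+B$ and $C$ preserves $\mu$, which is the source of the gain of order at equilibrium. To prove the lemma we couple the system weakly to two additional coordinates. Their momenta act as clocks, and allow finite-time information to be read from a steady state.

## 3. The highest attainable order

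### 3.1 Constant coefficients

**Corollary 3.1.** *A splitting scheme whose coefficients $a_j,b_j,c_j$ do not depend on $h$ has response order at most two.*

The second-order estimate of Leimkuhler et al. (2016) is therefore optimal among such schemes, whatever their accuracy at equilibrium.

### 3.2 Timestep-dependent coefficients

The obstruction behind Corollary 3.1 is the commutator $[C,[C,A]]$. Since $[C,[C,A+B]]=A+B$, it can be absorbed into the coefficients, as Forbert & Chin (2000) observed. One can go considerably further.

**Theorem 3.2.** *There is a splitting scheme with $\log P_h=h\mathcal L+O(h^9)$ for all $d$ and $V$. In particular, it has response order eight.*

The proof views a splitting as a control problem, as do Beauchard et al. (2024). It uses the fact that the force is locally a gradient. It gives neither explicit coefficients nor a bound on the number of stages.

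### 3.3 An order barrier for all splitting schemes

**Theorem 3.3.** *No splitting scheme has weak order 19 up to a time rescaling. Consequently, for every splitting scheme there are $d,V,F$, an observable $\psi\in\mathcal S$ and $\kappa>0$ such that*

$$|\mathscr D_h(\psi)-\mathscr D(\psi)|\ge\kappa h^{18}\qquad\text{for all sufficiently small }h.$$

Classical barriers exhibit an order condition as the integral of a square. Here the relevant square is summed against the kick coefficients $b_j$, whose signs are arbitrary. The main work is to show that high order removes this freedom: at each noise step, the preceding kicks must form an accurate quadrature rule.

**Remark 3.4.** The bound on the weak order is unchanged if one also allows factors $\exp(h^kg(h)G)$, with $g$ smooth and $G$ a commutator of length $k$ in $A$ and $B$. This includes force-gradient steps. Indeed, the submersion argument of Section 4.4, applied to the nilpotent group of step 19 generated by $A$ and $B$, reproduces such a factor up to $O(h^{20})$ by drifts and kicks.

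## 4. Proofs of the results

The letter $K$ denotes constants independent of $h$ and of $|\eta|\le1$.

### 4.1 Proof of Proposition 2.1

**Comparison with the force-free scheme.** Lift positions to $\mathbb R^d$, and let $G$ collect the standard Gaussian variables used in two steps. Starting from $z$, the state after these steps is

$$U_hz+S_h\big(\Gamma_hG+r(z,G,\eta)\big),\qquad S_h=\operatorname{diag}(h^{3/2}\mathrm{Id},h^{1/2}\mathrm{Id}),$$

where $U_h,\Gamma_h$ are matrices and $r$ contains all the force terms.

The matrix $\Gamma_h$ converges to a surjective matrix, because a noise step with $c_j(0)>0$ occurs twice, one step apart. The term $r$ is a sum of forces with weights $O(h^{1/2})$. The positions at which they are evaluated have derivatives $O(h^{3/2})$ in $G$ and $O(h^2)$ in $\eta$. Hence $r$ and $\partial_\eta r$ are $O(h^{1/2})$, and every other derivative in $(G,\eta)$ is $O(h^2)$, uniformly in $z$ and $G$.

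Choose a uniformly bounded right inverse $\Gamma_h^+$. The map $G\mapsto G+\Gamma_h^+r$ has an inverse $\mathrm{Id}+\Theta$, where $\Theta$ obeys the same bounds as $r$. The two-step kernel is thus the force-free kernel with the law of $G$ multiplied by

$$\rho=\exp\big(-G\cdot\Theta-|\Theta|^2/2\big)\det(\mathrm{Id}+\nabla\Theta). \tag{8}$$

Gaussian integration by parts gives $-\mathbb E\log\rho\le Kh$. By the chain rule, the relative entropy of the force-free chain with respect to the forced chain is at most $K$ over $\lceil1/h\rceil$ double steps.

**Uniform ergodicity.** At that time the force-free chain is Gaussian, with covariance converging to the nondegenerate covariance of force-free Langevin dynamics at time 2. For initial momenta in a fixed ball, its law therefore dominates a fixed positive multiple of a probability measure $\nu$.

The entropy inequality $P(E)\log(1/Q(E))\le\operatorname{Ent}(P|Q)+\log2$ now shows that the forced chain gives probability at least some $\kappa>0$ to every set $E$ with $\nu(E)\ge1/2$. Apply this to a set or to its complement. The laws started from two points of the ball are then at total variation distance at most $1-\kappa$.

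One step multiplies $p$ by $1-\gamma h+O(h^2)$, and adds a centred Gaussian of variance $O(h)$ and a term bounded by $Kh$. Hence $P_{\eta,h}\mathcal K_m\le(1-h/K)\mathcal K_m+Kh$. Harris' theorem, in the form requiring a Lyapunov function and total variation overlap on its sublevel sets (Hairer, Mattingly & Scheutzow, 2011), gives a unique invariant measure and

$$\|P_{\eta,h}^n\psi-\mu_{\eta,h}(\psi)\|_m\le Ke^{-nh/K}\|\psi\|_m .$$

The Lyapunov inequality also bounds the moments of $\mu_{\eta,h}$ uniformly.

By (8), $P_{\eta,h}^2$ is differentiable in $\eta$ in the operator norm associated with $\|\cdot\|_m$, with uniformly bounded derivative. The identity

$$\mu_{\eta,h}-\mu_{0,h}=\mu_{\eta,h}\,(P_{\eta,h}^2-P_{0,h}^2)\sum_{n\ge0}(P_{0,h}^{2n}-\mu_{0,h})$$

then shows that $\mathscr D_h$ exists and that $|\mathscr D_h(\psi)|\le Kh^{-1}\|\psi\|_m$.

**Expansion.** Stationarity gives $\omega_h(P_{\eta,h}\varphi-\varphi)=0$. Taylor's formula expands $P_{\eta,h}\varphi$ as $\varphi+h\mathcal L_\eta\varphi+\sum_{l\ge2}h^lP^{(l)}\varphi$. The remainders and their $\eta$-derivatives are controlled in some norm $\|\cdot\|_m$. By (4), for every $N$,

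$$\omega_h(\psi)=\omega(\psi)-\sum_{l=1}^{N}h^l\omega_h(P^{(l+1)}\varphi)+O(h^N).$$

Substituting this formula into itself $N$ times, and using $\omega_h=O(h^{-1})$, gives the asymptotic expansion.

The resulting formal series annihilates the range of $P_{\eta,h}-\mathrm{Id}$, hence that of $\log P_{\eta,h}$. Under (5), this says that $\omega_h(\mathcal L_\eta\varphi)=-h^k\omega(Z_\eta\varphi)+O(h^{k+1})$, which is (6). ∎

### 4.2 Proof of Lemma 2.4

**Reduction to harmonic functions.** Write $\dot Z=\partial_\eta Z_\eta|_{\eta=0}$. By (2), the hypothesis reads

$$Z^*1=0,\qquad Z^*f+\dot Z^*1=0 .$$

The first identity says that the Lebesgue adjoint of $Z$ annihilates $e^{-\beta H}$. By locality it applies to $V-\eta F\cdot q$. Differentiating in $\eta$ gives $\dot Z^*1+\beta Z^*(F\cdot q)=0$.

Let $\mathcal R$ be momentum reversal, and set

$$Y=\mathcal RZ^*\mathcal R,\qquad \phi=F\cdot q-\beta^{-1}\mathcal Rf .$$

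Then $Y1=0$ and $Y\phi=0$. Also $\mathcal L\phi=0$, because $\mathcal R\mathcal L^*\mathcal R=\mathcal L$.

The operator $Y$ is a Lie polynomial in $A-g$, $B+g$ and $C$, where $g=\beta p\cdot\nabla V$. Write $Y=\sum_nY_n[V]$, with $Y_n$ homogeneous of degree $n$ in $V$. The sum is finite, and the coefficients are polynomial in $p$.

**Expansion in the potential.** Let $\mathcal L_{\rm f}=A+\gamma C$. Let $\mathcal G=\int_0^\infty e^{t\mathcal L_{\rm f}}\Pi\,dt$, where $\Pi$ subtracts the mean under the canonical measure for $V=0$. Norms and adjoints in this paragraph refer to that measure.

The identity $\gamma\|\nabla_pu\|^2=-\beta\langle u,\mathcal L_{\rm f}^*u\rangle$ shows that $\nabla_p\mathcal G^*$ is bounded. Moreover $\|B^*u\|\le K\|\nabla V\|_\infty(\|u\|+\|\nabla_pu\|)$. Hence $\mathcal GB$ extends to an operator of norm at most $K\|\nabla V\|_\infty$.

The function $\phi_0=F\cdot(q+p/\gamma)$ satisfies $\mathcal L_{\rm f}\phi_0=0$. After adding a constant to $\phi$, we have $\phi=\phi_0+\mathcal GB\phi$. For small $V$, therefore,

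$$\phi=\sum_{n\ge0}(\mathcal GB)^n\phi_0 .$$

Each homogeneous term in $V$ of the identity $Y\phi=0$ vanishes as a distribution. By polarization, these identities extend to complex $V$.

We will use the explicit formula

$$e^{t\mathcal L_{\rm f}}e^{i(\xi\cdot q+\zeta\cdot p)}=\exp\Big(-\frac\gamma\beta\int_0^t|\zeta_u|^2du\Big)e^{i(\xi\cdot q+\zeta_t\cdot p)}, \tag{9}$$

where $\zeta_t=e^{-\gamma t}\zeta+\vartheta(t)\xi$ and $\vartheta(t)=(1-e^{-\gamma t})/\gamma$. The prefactor is positive, and decays exponentially if $\xi\ne0$.

**The term of degree zero.** The Lie algebra generated by $A$ and $C$ is spanned by $A$, $C$, $\nabla_q\cdot\nabla_p$ and $\Delta_q$. Subtracting a multiple of $\mathcal L$ from $Z$, we may assume that

$$Y_0=\kappa_1A+\kappa_2\nabla_q\cdot\nabla_p+\kappa_3\Delta_q,$$

with constants independent of $d$. The identity $Y_0\phi_0=0$ gives $\kappa_1=0$.

Take $d=1$, $F=1$ and $V=e^{iq}$. The identity $Y_0\mathcal GB\phi_0=-Y_1\phi_0$ and (9) show that

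$$\int_0^\infty w(t)\big(\kappa_2\vartheta(t)+\kappa_3\big)e^{i\vartheta(t)p}\,dt$$

is a polynomial in $p$, for a positive integrable function $w$. It tends to zero at infinity, so it vanishes. Uniqueness of the Fourier transform gives $\kappa_2=\kappa_3=0$.

**The higher terms.** Let $n\ge1$, and assume that $Y_0,\dots,Y_{n-1}$ vanish in every dimension. Take a potential $U$ on $\mathbb T^d$, and $k_1,k_2\in\mathbb Z^d$. On $\mathbb T^{d+2}$, use positions $(x,y_1,y_2)$ and momenta $(p_x,p_1,p_2)$. Choose $F$ to be the unit vector along $y_2$, and

$$V=\varepsilon U(x)+\varepsilon_1W_1+\varepsilon_2W_2,\qquad W_l=e^{i(k_l\cdot x+y_l)} .$$

Consider the coefficient of $\varepsilon^n\varepsilon_1\varepsilon_2$ in $Y\phi$. When $\varepsilon_l=0$, the function $\phi$ is affine in $p_l$. Thus every term in which $\varepsilon_l$ comes from $Y$ is polynomial in $p_l$. Applying $\partial_{p_1}^N\partial_{p_2}^N$ with $N$ large removes these terms. By the induction hypothesis and $B_{W_1}\phi_0=0$, what remains is

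$$\partial_{p_1}^N\partial_{p_2}^N\,Y_n[U]\,\mathcal GB_{W_1}\mathcal GB_{W_2}\phi_0=0, \tag{10}$$

where $B_W=-\nabla W\cdot\nabla_p$. A Lie polynomial splits into a sum over uncoupled subsystems. Hence $Y_n[U]$ in (10) is the operator of the $d$-dimensional system, acting on $(x,p_x)$ alone.

By (9), $\mathcal GB_{W_1}\mathcal GB_{W_2}\phi_0$ is a nonzero constant times

$$(k_1\cdot k_2)\iint_{0<t<u}w(t,u)\,e^{i(\xi\cdot x+\zeta\cdot p_x)}\,e^{i(y_1+y_2+\vartheta(t)p_1+\vartheta(u)p_2)}\,dt\,du .$$

Here $w$ is positive, continuous and integrable, and

$$\xi=k_1+k_2,\qquad \zeta=\vartheta(t)k_1+\vartheta(u)k_2 .$$

Applying $Y_n[U]$ multiplies the integrand by the full symbol $\mathsf y(x,p_x;\xi,\zeta)$ of that operator. Uniqueness of the Fourier transform in $(p_1,p_2)$ gives $(k_1\cdot k_2)\,\mathsf y=0$ for all $0<t<u$.

Fix such $t,u$. This expression is a polynomial in $(k_1,k_2)$ vanishing on the integer lattice, and the linear map $(k_1,k_2)\mapsto(\xi,\zeta)$ is invertible. Hence $\mathsf y=0$. By induction $Y=0$, and so $Z=0$. ∎

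### 4.3 Proofs of Theorem 2.3 and Corollary 3.1

Weak order implies response order by locality and (6).

Conversely, assume response order $\alpha$. Append a free coordinate, and let the unit force act on it alone. Then

$$\mathscr D_h(\psi\,p_{d+1})=\mu_{0,h}(\psi)\,\mathscr D_h(p_{d+1}),$$

and the same identity holds for the exact dynamics, with $\mathscr D(p_{d+1})=1/\gamma$. It follows that equilibrium averages also have order $\alpha$. Hence $\omega_h-\omega=O(h^\alpha)$.

By consistency, (5) holds with $k=1$. Suppose it holds for some $k<\alpha$. Then (6) gives the hypothesis of Lemma 2.4, so $Z=c\mathcal L$. Adding $ch^k$ to $\sigma$ gives (5) with $k+1$. This proves Theorem 2.3. ∎

For Corollary 3.1, take $V=0$. With constant coefficients, the BCH formula gives

$$\log P_h=h\mathcal L+h^2\kappa_1[A,C]+h^3\big(\kappa_2[A,[A,C]]+\kappa_3[C,[C,A]]\big)+O(h^4).$$

The three commutators equal $A-2\beta^{-1}\nabla_q\cdot\nabla_p$, $2\beta^{-1}\Delta_q$ and $A$. Thus (7) with $\alpha=3$ forces $\kappa_1=\kappa_2=\kappa_3=0$. These are the third-order conditions for two general operators. They have no real solution with all $c_j\ge0$ (Goldman & Kaper, 1996; Blanes & Casas, 2005). ∎

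### 4.4 Proof of Theorem 3.2

In this subsection put $\Delta=\gamma\beta^{-1}\Delta_p$, $D=p\cdot\nabla_p$ and $\Lambda=A+B+\Delta$. Then $\mathcal L=\Lambda-\gamma D$.

Let $\mathfrak n$ be the algebra of Lie polynomials in $A,B,\Delta$, modulo brackets of length at least 8 and modulo the identities valid for all $d$ and $V$. Rescaling $q$, $p$ and $V$ multiplies $A,B,\Delta$ by independent positive constants, and fixes $D$. Therefore $\mathfrak n$ is the direct sum of the spaces $\mathfrak n(i,j,k)$ spanned by brackets with $i$ letters $A$, $j$ letters $B$ and $k$ letters $\Delta$.

Let $\mathfrak g$ be the subalgebra generated by $A$ and $B$. In the nilpotent group $\exp\mathfrak n$, let $S$ be the semigroup generated by $e^{aA},e^{bB},e^{c\Delta}$, with $a,b\in\mathbb R$ and $c>0$. We will prove that

$$e^\Lambda\in\operatorname{int}\overline S . \tag{11}$$

**Construction of the scheme from (11).** By Krener's theorem (Krener, 1974), there is a product of flows of $A,B,\Delta$ which, as a function of the flow times, is a submersion at some arbitrarily small positive times. Its values near those times fill an open set $O$ close to the identity. By (11), the open set $O^{-1}e^\Lambda$ meets $S$. Hence $e^\Lambda$ is the value of a product of flows at a point where the product map is a submersion and all times of $\Delta$ are positive.

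Let $n(h)$ be the value at $t=1$ of the solution of

$$\dot n=n\,\big(e^{-\gamma ht}A+e^{\gamma ht}B+e^{2\gamma ht}\Delta\big)$$

starting at the identity. Since $n(0)=e^\Lambda$, the submersion gives smooth functions of $h$ such that

$$n(h)=\prod_j e^{\tilde a_jA}e^{\tilde b_jB}e^{\tilde c_j\Delta}.$$

Each $\tilde c_j$ is positive or identically zero. The relations $[D,A]=A$, $[D,B]=-B$ and $[D,\Delta]=-2\Delta$ then give

$$e^{h\mathcal L}e^{\gamma hD}=\prod_j e^{h\tilde a_jA}e^{h\tilde b_jB}e^{h\tilde c_j\Delta}+O(h^8). \tag{12}$$

Define $u_j$ by $\int_0^{u_j}e^{2\gamma t}dt=h(\tilde c_1+\dots+\tilde c_j)$. Comparing the coefficients of $\Delta$ in $\log n(h)$ shows that $u_s=h$. Set

$$a_j=e^{\gamma u_{j-1}}\tilde a_j,\qquad b_j=e^{-\gamma u_{j-1}}\tilde b_j,\qquad c_j=(u_j-u_{j-1})/h .$$

The $j$th factor in (12) equals $e^{-\gamma u_{j-1}D}e^{ha_jA}e^{hb_jB}e^{hc_j\gamma C}e^{\gamma u_jD}$. The product telescopes, and we obtain a scheme with $\log P_h=h\mathcal L+h^8Z+O(h^9)$.

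The composition $P_{h/2}(P_{-h/2})^{-1}$ is again a splitting scheme. Its two terms of order $h^8$ cancel, so it has the required order.

**Reduction of (11) to linear algebra.** We use the needle variations of control theory. Let

$$\mathcal Y=\mathfrak g\cup\{-\Lambda\}\cup\{\operatorname{Ad}_g\Delta:\ g\in\exp\mathfrak g\}.$$

The semigroup $\overline S$ contains $e^{t\Lambda}$ for $t\ge0$, by Trotter's formula. Insert factors $e^{\varepsilon_iY_i}$, with $Y_i\in\mathcal Y$, into $e^{T\Lambda}$ at times $0<\tau_1<\dots<\tau_m<T$. For small $\varepsilon_i\ge0$, this gives

$$\prod_i\exp\big(\varepsilon_i e^{\tau_i\operatorname{ad}\Lambda}Y_i\big)\,e^{T\Lambda}\in\overline S .$$

Suppose that the convex cone generated by the vectors $e^{\tau\operatorname{ad}\Lambda}Y$, with $\tau\ge0$ and $Y\in\mathcal Y$, is all of $\mathfrak n$. Then finitely many of them positively span $\mathfrak n$, and we may perturb their times to be distinct and positive.

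A smooth map whose differential sends an orthant onto the whole tangent space sends every neighbourhood of the origin in that orthant onto a neighbourhood. This is a standard consequence of Brouwer's theorem (Agrachev & Sachkov, 2004, Chapter 12). Thus $e^{T\Lambda}\in\operatorname{int}\overline S$, and dilation gives (11).

Otherwise some linear form $\lambda\ne0$ is nonnegative on the cone. The forms that are nonnegative on it make up a closed cone, invariant under dilations and under composition with $e^{\tau\operatorname{ad}\Lambda}$, $\tau\ge0$. Taking a limit of dilations, we may assume that $\lambda$ is supported on brackets of a single length $r$. Choose $r$ minimal. Then $\lambda\circ\operatorname{ad}\Lambda=0$, since otherwise the limit $\tau\to\infty$ would produce a smaller $r$.

We have therefore obtained $\lambda\ne0$ such that

$$\text{(i) } \lambda(\mathfrak g)=0,\ \lambda(\Lambda)=0;\qquad \text{(ii) } \lambda([\Lambda,Y])=0\ \text{ for all }Y\in\mathfrak n;$$

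$$\text{(iii) } R(g):=\lambda(\operatorname{Ad}_g\Delta)\ge0\ \text{ for all }g\in\exp\mathfrak g .$$

We show that this is impossible for $r\le7$.

**The structure of $\mathfrak n$.** For the rest of this subsection, juxtaposition denotes nested brackets. For example, $\Delta A^2B=[\Delta,[A,[A,B]]]$.

Put $M=[\Delta,A]$ and $E=[M,A]$. These are multiples of $\nabla_q\cdot\nabla_p$ and $\Delta_q$. All other brackets among $A,\Delta,M,E$ vanish, and $[\Delta,B]=0$. The terms with one letter $B$ are therefore spanned by the elements $A^lM^mE^nB$, and

$$\Delta A^lM^mE^nB=l\,A^{l-1}M^{m+1}E^nB+\tbinom l2A^{l-2}M^mE^{n+1}B. \tag{13}$$

An element of $\mathfrak n(i,j,k)$ is a differential operator of order at most $k+1$ which lowers the degree in $p$ by $j+2k-i$. It thus vanishes unless $i\ge j+k-1$. The only spaces with $k\ge2$ that can be nonzero are the following.

| Length | $(i,j,k)$ | Spanned by |
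|---|---|---|
| 5 | $(2,1,2)$ | $M^2B$ |
| 6 | $(3,1,2)$ | $AM^2B,\ MEB$ |
| 7 | $(4,1,2)$ | $A^2M^2B,\ AMEB,\ E^2B$ |
| 7 | $(3,1,3)$ | $M^3B$ |
| 7 | $(3,2,2)$ | $\Delta^2G$, with $G\in\mathfrak n(3,2,0)$ |

The last line needs an argument. By the degree count, an element of $\mathfrak n(3,2,2)$ consists only of third derivatives in $p$, with coefficients depending on $q$. Up to a constant, its symbol is an iterated Poisson bracket of $p\cdot\xi$, $\nabla V\cdot\zeta$ and $|\zeta|^2$, or a sum of such brackets. Each bracket joins its two arguments by exactly one contraction. The symbol is therefore a combination of

$$\nabla^4V(\zeta,\zeta,\zeta,\nabla V)\qquad\text{and}\qquad\nabla^3V(\zeta,\zeta,\nabla^2V\zeta).$$

On the other hand, $A^2B^2A$ and $BA^3B$ span the Hamiltonian vector fields of $|\nabla^2Vp|^2$ and $\nabla^3V(p,p,\nabla V)$. If $\mathsf h(q,p)$ is quadratic in $p$, then $\Delta^2$ maps its Hamiltonian field to an operator whose symbol is a nonzero multiple of $\zeta\cdot\nabla_q\mathsf h(q,\zeta)$. The two symbols obtained in this way span the two displayed above.

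**Vanishing of $\lambda$.** The elements $\operatorname{Ad}_g\Delta$ span all terms with $k=1$. Write $R=\sum_jR_j$ according to the number of letters $B$. Then $R_j=0$ exactly when $\lambda$ vanishes on $\mathfrak n(r-1-j,j,1)$. Also, (i) and (ii) give $\lambda(\Delta G)=0$ for every $G\in\mathfrak g$.

*The cases $r=1,3$.* The first is excluded by (i). For the second, apply (ii) to $AB$ and to $M$. This gives $\lambda(MB)=\lambda(E)=0$, so $\lambda=0$.

*Even $r$.* The function $R$ is odd under $(A,B)\mapsto(-A,-B)$, so (iii) gives $R=0$. This settles $r=2,4$. For $r=6$, condition (ii) then shows that $\lambda$ vanishes on $\Delta AEB=MEB$ and on $\Delta A^2MB=2AM^2B+MEB$. Again $\lambda=0$.

*The cases $r=5,7$.* Here $R_0=0$, and $R_j=0$ for $j>3$. Replacing $B$ by $\kappa B$ in (iii) gives $\kappa R_1+\kappa^2R_2+\kappa^3R_3\ge0$ for every real $\kappa$. Hence $R_1=R_3=0$.

It now suffices to show that $\lambda$ vanishes on the terms with $k\ge2$. Indeed, $\lambda$ is then supported on the single space $\mathfrak n(r-3,2,1)$. For homogeneous $Y$, the elements $AY$, $BY$ and $\Delta Y$ lie in different spaces, so (ii) makes $\lambda$ vanish on each of them. Thus $\lambda=0$.

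For $r=5$, apply (ii) to $Y=\Delta A^2B$. We have $\lambda(AY)=0$ because $R_1=0$, and $\lambda(BY)=\lambda(\Delta BA^2B)=0$. Hence $\lambda(M^2B)=0$, as required.

For $r=7$, let $G\in\mathfrak g$ have length at least 4. The function $u\mapsto R(ge^{uG})$ is affine and nonnegative, hence constant. Differentiating in $u$ and in $g$ gives

$$\lambda(w\,\Delta G)=0\quad\text{for every word }w\text{ in }A,B. \tag{14}$$

By (ii), it follows that $\lambda(\Delta^2G)=0$. Thus $\lambda$ vanishes on $\mathfrak n(3,2,2)$.

By (13), the elements $\Delta A^4B$ and $A\Delta A^3B$ have the same span as $A^3MB$ and $A^2EB$. By (14), $\lambda(AY)=\lambda(BY)=0$ for $Y$ in this span. Let $x_1,\dots,x_4$ be the values of $\lambda$ on $A^2M^2B$, $AMEB$, $E^2B$ and $M^3B$. Applying (ii) in turn to $MEB$, $A^3MB$, $A^2EB$ and $AM^2B$ gives

$$x_2=0,\qquad x_1+x_2=0,\qquad 2x_2+x_3=0,\qquad x_1+x_4=0 .$$

All four values vanish. This proves (11) and the theorem. ∎

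### 4.5 Proof of Theorem 3.3

The second assertion follows from the first, Theorem 2.3 and the expansion in Proposition 2.1. Suppose, then, that (7) holds with $\alpha=19$. From now on $a_j,b_j,c_j$ denote the values at $h=0$.

**Removal of the friction.** Fix $\kappa>0$. By the rescalings of Section 4.4, we may multiply $A,B$ by $\ell$ and $\Delta_p$ by $\ell\kappa\beta/\gamma$, leaving $p\cdot\nabla_p$ fixed. Replace $h$ by $h/\ell$, and let $\ell\to\infty$ in each coefficient. We obtain, for all smooth $V$ on $\mathbb R^d$,

$$\prod_j e^{ha_jA}e^{hb_jB}e^{h\kappa c_j\Delta_p}=e^{h(A+B+\kappa\Delta_p)}+O(h^{20}). \tag{15}$$

Put $t_j=a_1+\dots+a_j$. These times need not be ordered or lie in $[0,1]$. Define discrete and exact double integration by

$$(\mathcal Jf)_j=\sum_{i<j}b_i(t_j-t_i)f_i,\qquad (\mathcal If)(t)=\int_0^t(t-u)f(u)\,du .$$

A polynomial $f$ is identified with the sequence $f(t_i)$. We have $\mathcal It^a=e_at^{a+2}$, where $e_a=1/((a+1)(a+2))$.

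**Order conditions linear in the noise.** Consider the sequences

$$1,\qquad t,\qquad \mathcal Jt^a,\qquad \mathcal J(t^a\mathcal Jt^b),\qquad a,b\ge0. \tag{16}$$

For such a sequence $f$, let $f^{\rm ex}$ be the monomial obtained by replacing $\mathcal J$ with $\mathcal I$.

**Lemma 4.1.** *If $f,g$ are of the form (16) and $\deg f^{\rm ex}+\deg g^{\rm ex}\le18$, then*

$$\sum_jc_jf_jg_j=\int_0^1f^{\rm ex}g^{\rm ex}\,dt .$$

*Proof.* Let $\Psi_j$ be the symplectic map formed by the drifts and kicks of the first $j$ stages. Let $Q_j$ be its position component, and put $T_j\varphi=\varphi\circ\Psi_j$. The terms of degree zero and one in $\kappa$ of (15) give

$$\sum_jc_jT_j\Delta_pT_j^{-1}=\int_0^1e^{th(A+B)}\Delta_pe^{-th(A+B)}dt+O(h^{19}).$$

Since $\Psi_j$ preserves Poisson brackets, $T_j\Delta_pT_j^{-1}=\sum_l\{Q_{j,l},\cdot\}^2$.

Write $\langle X,X'\rangle=\sum_jc_jX_j\cdot X_j'$, and let $u,w$ be any two phase-space coordinates. Comparing second-order parts shows that the metric $g_{uw}=\langle\partial_uQ,\partial_wQ\rangle$ agrees up to $O(h^{19})$ with its counterpart for the exact Hamiltonian flow. The same then holds for the expressions of Christoffel and Gauss:

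$$\langle\partial_wQ,\partial_u^2Q\rangle=\partial_ug_{uw}-\tfrac12\partial_wg_{uu}, \tag{17}$$

$$\langle\partial_u^2Q,\partial_w^2Q\rangle-\langle\partial_u\partial_wQ,\partial_u\partial_wQ\rangle=\partial_u\partial_wg_{uw}-\tfrac12\partial_u^2g_{ww}-\tfrac12\partial_w^2g_{uu}. \tag{18}$$

Take positions $(x,u,w,y,\tilde y,z)\in\mathbb R^6$ and

$$V=-\varepsilon xu^2yz^a-\tilde\varepsilon xw^2\tilde yz^{\tilde a}-\delta yz^b-\tilde\delta\tilde yz^{\tilde b}.$$

Start from $x=z=0$, $y=y_0$, $\tilde y=\tilde y_0$ and $p_z=1$, with all other momenta zero.

The derivative $\partial_u^2Q$ vanishes when $\varepsilon=0$, and $\partial_w^2Q$ vanishes when $\tilde\varepsilon=0$. The mixed derivative vanishes in both cases, so its square does not contribute to the coefficient of $\varepsilon\tilde\varepsilon$ in (18).

At $\varepsilon=\tilde\varepsilon=0$, the coordinate $x$ remains zero. Hence $\partial_\varepsilon Q$ has only an $x$-component, equal to $h^2u^2\mathcal J(yz^a)$, and similarly for $\partial_{\tilde\varepsilon}Q$. The coefficient of $\varepsilon\tilde\varepsilon$ in (18) is therefore

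$$4\big\langle h^2\mathcal J(yz^a),\,h^2\mathcal J(\tilde yz^{\tilde a})\big\rangle .$$

To first order in $(y_0,\delta,\tilde y_0,\tilde\delta)$,

$$h^2\mathcal J(yz^a)=y_0h^{a+2}\mathcal Jt^a+\delta h^{a+b+4}\mathcal J(t^a\mathcal Jt^b),$$

and likewise for the other factor. The same computation holds for the exact flow, with $\mathcal I$ in place of $\mathcal J$. Comparing coefficients proves the lemma when neither sequence is $1$ or $t$.

If exactly one of them is $1$ or $t$, use the coefficient of $\varepsilon$ in (17), with $w$ replaced by $x$ or $p_x$. If both are, use the metric for $V=0$. ∎

Call an index $j$ *active* if $c_j>0$. Define a linear form $\theta_j$ on polynomials by

$$\theta_j(1)=1,\qquad \theta_j(t)=t_j,\qquad \theta_j(\mathcal If)=(\mathcal Jf)_j .$$

Lemma 4.1 gives

$$\sum_jc_j\theta_j(f)\theta_j(g)=\int_0^1fg\,dt\qquad\text{if }\deg f+\deg g\le18. \tag{19}$$

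For $a+b\le5$, it also shows that the square of $\mathcal J(t^a\mathcal Jt^b)-e_b\mathcal Jt^{a+b+2}$ has weighted sum zero. Since $c_j\ge0$, we conclude that at every active index

$$\mathcal J(t^a\mathcal Jt^b)_j=\theta_j\big(\mathcal I(t^a\mathcal It^b)\big)\qquad\text{if }a+b\le5. \tag{20}$$

**Consequences of symplecticity.**

**Lemma 4.2.** *If $j$ is active, then $\theta_j(f)=f(t_j)$ for every polynomial $f$ of degree at most seven.*

*Proof.* Fix an active $j$. Put $\tau=t-t_j$ and $m_k=\theta_j(\tau^k)$, so that $m_0=1$ and $m_1=0$.

Let $X,Y$ be symmetric matrices, and let $\Omega=\tau^aX+\tau^bY$ with $a+b\le4$. Define matrix sequences by

$$\mathsf C=\mathrm{Id}+\mathcal J(\Omega\mathsf C),\qquad \mathsf S=t\,\mathrm{Id}+\mathcal J(\Omega\mathsf S).$$

The pair $(\mathsf C_j,\mathsf S_j)$ is the top block row of a product of linear drifts and kicks. This product is symplectic, so $\mathsf C_j\mathsf S_j^T=\mathsf S_j\mathsf C_j^T$.

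Define $\mathsf C^{\rm ex},\mathsf S^{\rm ex}$ in the same way with $\mathcal I$, as power series in $X,Y$. By (20), the part bilinear in $X,Y$ of

$$\theta_j(\mathsf C^{\rm ex})\theta_j(\mathsf S^{\rm ex})^T-\theta_j(\mathsf S^{\rm ex})\theta_j(\mathsf C^{\rm ex})^T \tag{21}$$

vanishes.

The pair $(\mathsf C^{\rm ex},\mathsf S^{\rm ex})$ is a fundamental system of $Z''=\Omega Z$. Changing its initial time multiplies it on the right by a constant symplectic matrix, which leaves (21) unchanged. We may therefore take the initial time to be $t_j$. Double integration then maps $\tau^k$ to $e_k\tau^{k+2}$.

Choose $X,Y$ so that $XY$ and $YX$ are linearly independent. The coefficient of $XY$ in (21) gives

$$e_ae_{b+1}m_{a+2}m_{b+3}-e_{a+1}e_bm_{a+3}m_{b+2}=e_{a+b+3}(e_{b+1}-e_{a+1})\,m_{a+b+5}.$$

The pairs $(a,b)=(0,1),(0,2),(0,3),(1,2),(0,4),(1,3)$ yield

$$\begin{aligned}
m_6&=10m_3^2-15m_2m_4, & m_8&=\tfrac72m_3m_5-7m_2m_6=\tfrac{35}3m_4^2-14m_3m_5,\\
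m_7&=5m_3m_4-9m_2m_5, & m_9&=\tfrac{14}5m_3m_6-6m_2m_7=6m_4m_5-8m_3m_6 .
\end{aligned}$$

Eliminating $m_6,\dots,m_9$ leaves

$$3m_3m_5=2m_4(m_4-9m_2^2)+12m_2m_3^2,\qquad (m_4-9m_2^2)\,m_5=18m_3^3-32m_2m_3m_4 .$$

Multiply the first equation by $m_4-9m_2^2$ and the second by $3m_3$, and subtract. This gives

$$m_4(m_4-9m_2^2)^2+54m_2m_3^2m_4-54m_2^3m_3^2-27m_3^4=0 .$$

The left-hand side is the classical discriminant of a binary quartic, and the equation can be rewritten as

$$(m_4+3m_2^2)^3=27\,(m_2m_4-m_3^2-m_2^3)^2. \tag{22}$$

In particular, $m_4+3m_2^2\ge0$ at every active index.

Now let $j$ vary, leaving the dependence of $m_k$ on $j$ implicit. Apply $\sum_jc_j\,\theta_j\otimes\theta_j$ to $(t-t')^2$ and $(t-t')^4$. By (19),

$$\sum_jc_jm_2=0,\qquad \sum_jc_j(m_4+3m_2^2)=0 .$$

The second equality forces $m_4=-3m_2^2$ at every active index. Then (22) gives $m_3^2=-4m_2^3$, so $m_2\le0$. The first equality forces $m_2=0$. Hence $m_3=m_4=m_6=m_7=0$.

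It remains to treat $m_5$. We have $\theta_j(t^k)=t_j^k+\binom k5t_j^{k-5}m_5$ for $5\le k\le7$, and $\theta_j(t^k)=t_j^k$ for $k\le4$. Put $N=\sum_jc_jt_j^5m_5$. Comparing (19) for the pairs $(t^3,t^7)$, $(t^4,t^6)$ and $(t^5,t^5)$ gives

$$21N=6N=2N+\sum_jc_jm_5^2 .$$

Thus $N=0$, and $m_5=0$ at every active index. ∎

**An order condition quadratic in the noise.** Put $v_l=\sum_{j<l}c_j(t_l-t_j)^2$. In (15), take $d=1$, $\kappa=1/2$ and $-V'=\varepsilon q^{k+2n}$. Apply both sides to the function $p$, at $q=0$.

When $\varepsilon=0$, the position at stage $l$ is Gaussian, with mean $ht_lp$ and variance $h^3v_l$. For the exact process at time $ht$, the mean is $htp$ and the variance is $h^3t^3/3$. The coefficient of $\varepsilon p^k$ therefore gives

$$\sum_lb_l\,t_l^k\,v_l^n=\int_0^1t^k(t^3/3)^n\,dt\qquad\text{if }k+3n\le18. \tag{23}$$

In particular,

$$\Sigma:=\sum_lb_l\,(v_l-t_l^3/3)^2=0 . \tag{24}$$

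Let $j$ be active, and let $g(t)=(t_j-t)f(t)$ with $\deg f\le4$. Lemma 4.2 gives

$$\sum_{l\le j}b_lg(t_l)=\theta_j(\mathcal If)=\int_0^{t_j}g\,dt .$$

By (23) with $n=0$, it follows that $\sum_{l>j}b_lg(t_l)=\int_{t_j}^1g\,dt$. Expanding the square in (24), we obtain

$$\Sigma=\sum_{i,j}c_ic_j\int_{t_{\max(i,j)}}^1(t-t_i)^2(t-t_j)^2dt-\frac23\sum_jc_j\int_{t_j}^1t^3(t-t_j)^2dt+\int_0^1\frac{t^6}9dt .$$

The first integrand is nonnegative. Replacing its lower limit by $\max(t_i,t_j)$ can therefore only decrease the right-hand side. Set

$$v(t)=\sum_jc_j(t-t_j)_+^2,\qquad \bar v(t)=\sum_jc_j(t-t_j)^2=\frac{t^3-(t-1)^3}3,$$

where the last equality follows from (19). For $T>1+\max_j|t_j|$, writing $\int_u^1=\int_u^T-\int_1^T$ gives

$$\Sigma\ge\int_{-T}^0\Big(v^2-\frac23t^3v\Big)dt+\int_0^1\Big(v-\frac{t^3}3\Big)^2dt+\int_1^T\Big[\Big(v-\frac{t^3}3\Big)^2-\Big(\bar v-\frac{t^3}3\Big)^2\Big]dt .$$

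The first integral is nonnegative because $v\ge0$. The third is nonnegative because $v\le\bar v\le t^3/3$ for $t\ge1$. The second is strictly positive because $v$ is piecewise quadratic. Hence $\Sigma>0$, which contradicts (24). ∎

## References

Abdulle, A., Vilmart, G. & Zygalakis, K. C. (2015) Long time accuracy of Lie–Trotter splitting methods for Langevin dynamics. *SIAM J. Numer. Anal.*, **53**, 1–16.

Agrachev, A. A. & Sachkov, Yu. L. (2004) *Control Theory from the Geometric Viewpoint*. Springer.

Alamo, A. & Sanz-Serna, J. M. (2018) Word combinatorics for stochastic differential equations: splitting integrators. arXiv:1804.09974.

Auzinger, W., Hofstätter, H. & Koch, O. (2019) Non-existence of generalized splitting methods with positive coefficients of order higher than four. arXiv:1905.05492.

Beauchard, K., Busnot Laurent, A. & Marbach, F. (2024) Control theory and splitting methods. arXiv:2407.02127, revised 2026.

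Blanes, S. & Casas, F. (2005) On the necessity of negative coefficients for operator splitting schemes of order higher than two. *Appl. Numer. Math.*, **54**, 23–37.

Blassel, N., et al. (2026) Mathematical analysis and numerical methods for the computation of transport coefficients in molecular dynamics. arXiv:2605.10507.

Bou-Rabee, N. & Owhadi, H. (2010) Long-run accuracy of variational integrators in the stochastic context. *SIAM J. Numer. Anal.*, **48**, 278–297.

Chin, S. A. (2005) Structure of positive decompositions of exponential operators. *Phys. Rev. E*, **71**, 016703.

Debussche, A. & Faou, E. (2012) Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.*, **50**, 1735–1752.

Drozdov, A. N. & Brey, J. J. (1998) Operator expansions in stochastic dynamics. *Phys. Rev. E*, **57**, 1284.

Durmus, A., Enfroy, A., Moulines, É. & Stoltz, G. (2021) Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics. arXiv:2107.14542.

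Forbert, H. A. & Chin, S. A. (2000) Fourth-order algorithms for solving the multivariable Langevin equation and the Kramers equation. *Phys. Rev. E*, **63**, 016703.

Goldman, D. & Kaper, T. J. (1996) $N$th-order operator splitting schemes and nonreversible systems. *SIAM J. Numer. Anal.*, **33**, 349–367.

Hairer, M., Mattingly, J. C. & Scheutzow, M. (2011) Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, **149**, 223–259.

Kopec, M. (2015) Weak backward error analysis for Langevin process. *BIT*, **55**, 1057–1103.

Krener, A. J. (1974) A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, **12**, 43–52.

Leimkuhler, B., Matthews, C. & Stoltz, G. (2016) The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. *IMA J. Numer. Anal.*, **36**, 13–79. arXiv:1308.5814.

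Sheng, Q. (1989) Solving linear partial differential equations by exponential splitting. *IMA J. Numer. Anal.*, **9**, 199–212.

Suzuki, M. (1991) General theory of fractal path integrals with applications to many-body theories and statistical physics. *J. Math. Phys.*, **32**, 400–407.

Talay, D. & Tubaro, L. (1990) Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, **8**, 483–509.
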